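# POWER OF PROJECTION-PURSUIT INDEPENDENCE TESTS AGAINST ONE ANOTHER'S ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The independence tests based on distance correlation, projection correlation and the multivariate Blum-Kiefer-Rosenblatt (BKR) correlation have each been analyzed with dependence measured by the test's own index. We ask what happens when it is measured by one of the others. We show that, for all distributions and all dimensions, the squared projection covariance is at most a universal constant times $r\log(1/r)$, where $r$ is the normalized multivariate BKR coefficient, and that this order is attained. Consequently, in any fixed dimensions, the multivariate BKR test has separation rate exactly $(\log n)/n$ in terms of projection correlation, where $n$ is the sample size. For marginal distributions with uniformly bounded densities and supports, we also determine the rate of the distance correlation test in terms of projection correlation. It is $(\log n)/n$ if both variables are univariate, and $1/n$ as soon as one of them is multivariate.

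*Key words and phrases:* distance correlation; Hoeffding's $D$; independence test; projection correlation; Riesz product; separation rate

## 1. INTRODUCTION

An investigator who asks whether two groups of measurements are related, say gene expressions and clinical outcomes, can choose among several omnibus tests. Each comes with a power guarantee, usually expressed through its own index of dependence. Such guarantees help with the choice only if one index can be converted into another. In symbols, let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ be random vectors, with $p,q\ge1$. From $n$ independent copies of $(\mathbf x,\mathbf y)$ we test

$$H_0:\ \mathbf x\text{ is independent of }\mathbf y\qquad\text{against}\qquad H_1:\ H_0\text{ is false}.$$

For real random variables $X$ and $Y$, put $\Delta(s,t)=\mathrm{cov}\{I(X\le s),I(Y\le t)\}$. Three classical indices integrate $\Delta^2$ against different weights:

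$$D(X,Y)=\int\Delta^2\,dF_{X,Y},\quad R(X,Y)=\iint\Delta^2\,dF_X\,dF_Y,\quad \Lambda(X,Y)=\iint\Delta^2\,ds\,dt .$$

The first is due to Hoeffding (1948), and the second is named after Blum et al. (1961). Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be independent and uniform on the unit spheres of $\mathbb R^p$ and $\mathbb R^q$. The squared projection covariance (Zhu et al., 2017), the multivariate BKR coefficient (Kim et al., 2020) and the squared distance covariance (Székely et al., 2007) are averages over these directions:

$$\begin{aligned}
\mathrm{PC}&=4\pi^2E_{\boldsymbol\alpha,\boldsymbol\beta}\,D(\boldsymbol\alpha^{\rm T}\mathbf x,\boldsymbol\beta^{\rm T}\mathbf y),\\
\mathrm{mBKR}&=4\pi^2E_{\boldsymbol\alpha,\boldsymbol\beta}\,R(\boldsymbol\alpha^{\rm T}\mathbf x,\boldsymbol\beta^{\rm T}\mathbf y),\\
\mathrm{DC}&=\kappa_p\kappa_qE_{\boldsymbol\alpha,\boldsymbol\beta}\,\Lambda(\boldsymbol\alpha^{\rm T}\mathbf x,\boldsymbol\beta^{\rm T}\mathbf y).
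\end{aligned}\tag{1.1}$$

Here $\kappa_p=2\pi^{1/2}\Gamma\{(p+1)/2\}/\Gamma(p/2)$. Xu and Zhu (2022) used this common form to study the three permutation tests. For $T\in\{\mathrm{PC},\mathrm{mBKR},\mathrm{DC}\}$, let $\mathcal U^T(c)$ be the class of distributions with $T\ge c/n$. They showed that the test based on $T$ is minimax rate optimal over $\mathcal U^T$, subject to a moment condition when $T=\mathrm{DC}$. These statements concern three different classes. They do not say how one test performs over the class of another.

In the univariate case with continuous marginals, the estimates of $D$ and $R$ have the same null limit, and the two tests are often treated as interchangeable. Mudholkar and Wilding (2003) examined this practice by simulation. Dhar et al. (2016), Shi et al. (2022) and Baringhaus and Grübel (2026) analyzed these or closely related rank tests along smooth families of alternatives. Comparisons valid for all distributions have centered on the sign covariance $\tau^*$ of Bergsma and Dassios (2014), which equals $12D+24R$ for continuous marginals (Yanagimoto, 1970; Drton et al., 2020). Grünewald and Huang (2026) and Bergsma and Dassios (2026) bounded $\tau^*$ from below by multiples of $R$, allowing ties. We need a bound in the opposite direction. The elementary one, obtained through $\sup|\Delta|$ and the Lipschitz continuity of copulas, is $D=O(R^{1/2})$. It guarantees only the separation rate $n^{-1/2}$.

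In this paper we show that the correct order is $R\log(1/R)$, and that the same order relates PC to mBKR in every dimension. It follows that the multivariate BKR test detects all alternatives with $\mathrm{PC}\gg(\log n)/n$. Below this threshold there are alternatives against which its power does not exceed its level asymptotically, although the power of the projection correlation test tends to one. We then compare PC with DC for marginals with bounded densities and supports. The logarithm is again needed when $p=q=1$, but averaging over directions removes it when $\max(p,q)\ge2$.

## 2. SOME PRELIMINARIES

### 2.1 The Estimates and the Permutation Tests

Let $\delta(a,b;s)=I(a\le s)-I(b\le s)$. For points $z_i=(u_i,v_i)$ in the plane, define

$$h(z_1,\dots,z_4;s,t)=\tfrac14\,\delta(u_1,u_2;s)\,\delta(u_3,u_4;s)\,\delta(v_1,v_2;t)\,\delta(v_3,v_4;t).$$

At four independent copies of $(X,Y)$, this has mean $\Delta(s,t)^2$. Let $\widehat D$, $\widehat R$ and $\widehat\Lambda$ be the $U$-statistics of orders five, six and four with kernels

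$$h(z_1,\dots,z_4;u_5,v_5),\qquad h(z_1,\dots,z_4;u_5,v_6),\qquad \iint h(z_1,\dots,z_4;s,t)\,ds\,dt .$$

Substituting them into (1.1) gives the estimates $\widehat T$ of Xu and Zhu (2022).

Fix a level $\alpha\in(0,1)$. Let $q^T_{\alpha,n}$ be the $(1-\alpha)$-quantile of $n\widehat T$, given the data, under a uniformly random permutation of the $\mathbf y$-sample. The test function is $\Phi^T_\alpha=I(n\widehat T\ge q^T_{\alpha,n})$. In all limits, $p$ and $q$ are fixed. We use the following known result.

**Proposition 1** (Xu and Zhu, 2022, Theorem 4). *Let $c_n\to\infty$. For $T=\mathrm{PC}$ and $T=\mathrm{mBKR}$, $\mathrm{pr}(\Phi^T_\alpha=1)\to1$ uniformly over $\mathcal U^T(c_n)$. The same holds for $T=\mathrm{DC}$ over the members of $\mathcal U^{\rm DC}(c_n)$ supported in a fixed bounded set.*

They state the last assertion under second moment conditions. We need only the bounded case.

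### 2.2 An Exchange of Weights

In the Cramér-von Mises problem, $\int(F-G)^2dF=\int(F-G)^2dG$ for continuous distribution functions $F$ and $G$; see Lehmann (1951). The corresponding bivariate identity $D=R$ is false. However, the univariate identity can be applied at one scale at a time, and this is our main tool.

Let $V$ be uniform on $[0,1]$, and let $\mathbf x\in\mathbb R^d$ depend on $V$ in any way. Define the signed measures

$$\nu_v(A)=\mathrm{cov}\{I(\mathbf x\in A),I(V\le v)\},\qquad 0\le v\le1 .$$

We write $*$ for convolution on $\mathbb R^d$ and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

**Proposition 2.** *Suppose $\mathbf x$ has a density bounded by $M$. Let $\varphi$ be an even, positive, bounded probability density, and let $\psi$ satisfy $J=\int\psi^2/\varphi<\infty$. Then*

$$E\{(\psi*\varphi*\nu_V)(\mathbf x)^2\}\le MJ\int_0^1\|\varphi*\nu_v\|_2^2\,dv .$$

The left side is weighted by the joint distribution, which may be singular. The right side is weighted by Lebesgue measure. Proofs of this proposition and of the theorems below are in the Supplementary Material at the end of the paper.

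## 3. COMPARISON STUDY

Among the three indices there are six possible implications of the form "if one is small, so is the other". Without assumptions, five of them fail. Rescaling $\mathbf x$ multiplies DC by an arbitrary positive constant and leaves PC and mBKR unchanged, which rules out four. Yanagimoto (1970) constructed a dependent pair with uniform marginals and $D=0$; see also Even-Zohar (2020). Placing the two variables on coordinate axes of $\mathbb R^p$ and $\mathbb R^q$ gives $\mathrm{PC}=0<\mathrm{mBKR}$, which rules out the fifth. Theorem 1 establishes the sixth. We read $0\log(1/0)$ as $0$.

**Theorem 1.**

1. *If $X$ and $Y$ have continuous distribution functions, then*
$$D^{1/2}\le\{R\log(1/R)\}^{1/2}+1.6\,R^{1/2}.\tag{3.1}$$
2. *For all $p,q\ge1$ and every distribution of $(\mathbf x,\mathbf y)$,*
$$\mathrm{PC}\le36\,\mathrm{mBKR}\,\log(4\pi^2/\mathrm{mBKR}).\tag{3.2}$$

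Inequality (3.2) allows ties, singular components and heavy tails, and its constant is free of the dimensions. If a copula has a density bounded by $B$, then trivially $D\le BR$. To see the logarithm we therefore need densities that concentrate more and more.

**Example 1.** For an integer $m\ge1$, let

$$f_m(u,v)=\prod_{k=1}^m\Big[1+\cos\{2\pi(8^{k-1}u+8^{m-k}v)\}\Big],\qquad \theta_m=(4\pi^2\,8^{m-1})^{-1}.$$

For a shift $(a,b)\in[0,1]^2$, let $(U,V)$ have density $f_m(u+a,v+b)$ on the unit square.

**Theorem 2.** *In Example 1, $U$ and $V$ are uniform. For every $m\ge45$, the shift can be chosen so that*

$$m\theta_m^2/2\le R(U,V)\le2.4\,m\theta_m^2,\qquad D(U,V)\ge m^2\theta_m^2/25 .\tag{3.3}$$

*Consequently, for all $p,q\ge1$ there is a sequence of distributions with smooth positive joint densities along which $0<\mathrm{mBKR}\to0$ and*

$$\mathrm{PC}\ge\tfrac1{300}\,\mathrm{mBKR}\,\log(4\pi^2/\mathrm{mBKR}).$$

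The mechanism is as follows. The function $\Delta$ is essentially a sum of $m$ waves of amplitude $\theta_m$. Under the product of the marginals these waves are orthogonal, so their sum has size $m^{1/2}\theta_m$. The joint distribution favors points where they have the same sign, and there the sum has size $m\theta_m$.

Products like $f_m$, known as Riesz products, were used as test functions by Halász (1981) in discrepancy theory and by Temlyakov (1995) in approximation theory. Bilyk and Feldheim (2017) related them to low-discrepancy point sets. Averaging over shifts to reduce a mean square discrepancy goes back to Roth (1979). Here the product itself serves as the alternative.

Theorems 1 and 2 also settle the upper comparison for the sign covariance. For continuous marginals, the supremum of $\tau^*$ subject to $R\le r$ has exact order $r\log(1/r)$ as $r\to0$.

A comparison with distance correlation requires control of scale. Fix $M,L\ge1$. Let $\mathcal P$ be the class of distributions of $(\mathbf x,\mathbf y)$ whose two marginals have Lebesgue densities bounded by $M$ and vanishing outside the centered ball of radius $L$. No joint density is required.

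**Theorem 3.** *There is a constant $K=K(p,q,M,L)$ such that $\mathrm{mBKR}\le K\,\mathrm{DC}$ on $\mathcal P$, and the following hold.*

1. *If $\max(p,q)\ge2$, then $\mathrm{PC}\le K\,\mathrm{DC}$ on $\mathcal P$.*
2. *If $p=q=1$, then $\mathrm{PC}\le K\,\mathrm{DC}\log(e+1/\mathrm{DC})$ on $\mathcal P$. This order is attained along a sequence in $\mathcal P$ with $0<\mathrm{DC}\to0$.*

The first assertion fails for individual directions, because one pair of coordinates may follow Example 1. It is an effect of the average over directions, under which contributions from different scales can no longer reinforce each other.

## 4. SEPARATION RATES

We say that a test has *separation rate* $\rho_n$ in terms of PC if two conditions hold for its least power over $\{\mathrm{PC}\ge c_n\rho_n\}$. This power tends to one whenever $c_n\to\infty$, and its upper limit is at most $\alpha$ whenever $0<c_n\to0$.

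**Theorem 4.** *For any fixed $p,q\ge1$, the multivariate BKR test has separation rate $(\log n)/n$ in terms of PC. That is,*

$$\lim_{n\to\infty}\ \inf_{\mathcal U^{\rm PC}(c_n\log n)}\mathrm{pr}(\Phi^{\rm mBKR}_\alpha=1)=1\qquad\text{if }c_n\to\infty,\tag{4.1}$$

$$\limsup_{n\to\infty}\ \inf_{\mathcal U^{\rm PC}(c_n\log n)}\mathrm{pr}(\Phi^{\rm mBKR}_\alpha=1)\le\alpha\qquad\text{if }c_n\to0.\tag{4.2}$$

*Assertion (4.2) remains true if the infimum is restricted to distributions with smooth positive joint densities.*

Take $c_n=(\log n)^{-1/2}$. By Proposition 1, the projection correlation test is uniformly consistent over the class in (4.2), whereas the multivariate BKR test is asymptotically powerless against some of its members. For $p=q=1$, this separates Hoeffding's test from the BKR test in Hoeffding's favor. By (4.1), the loss never exceeds a factor of order $\log n$.

**Theorem 5.** *Restrict the alternatives to $\mathcal P$, assumed nonempty. In terms of PC, the distance correlation test has separation rate $1/n$ if $\max(p,q)\ge2$, and $(\log n)/n$ if $p=q=1$.*

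Thus, on $\mathcal P$ with $\max(p,q)\ge2$, the distance correlation test is uniformly consistent over the union of all three classes $\mathcal U^T(c_n)$ whenever $c_n\to\infty$. This is false when $p=q=1$.

## 5. DISCUSSION

We have determined how much is lost when the joint weight of projection correlation is replaced by either of the other two weights. The product weight costs exactly a logarithm in the worst case, in every dimension. For marginals with bounded densities and supports, the Lebesgue weight costs a logarithm in the univariate case and only a constant otherwise.

The lower bounds are asymptotic. Example 1 needs extremely large samples, so the practical content of Theorem 4 lies mainly in the guarantee (4.1). Two questions remain. For copulas, the upper limit of $D/\{R\log(1/R)\}$ as $R\to0$ lies between $1/300$ and $1$, and we do not know its value. Also, our multivariate examples concentrate near lines. We do not know whether the logarithm in (3.2) can be dropped on $\mathcal P$ when $\max(p,q)\ge2$.

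## SUPPLEMENTARY MATERIAL

### S1. Proof of Proposition 2

Let $w$ be a bounded random variable and $G(v)=\mathrm{cov}\{w,I(V\le v)\}$. Then $G$ is Lipschitz, $G(0)=G(1)=0$, and $G'(v)=E(w\mid V=v)-E(w)$ almost everywhere. Hence

$$E\{wG(V)^2\}-E(w)\int_0^1G^2\,dv=\int_0^1G^2G'\,dv=0.\tag{S.1}$$

For $c\in\mathbb R^d$, take $w=\varphi(\mathbf x-c)$. Then $E(w)\le M$, and the corresponding function is $G_c(v)=(\varphi*\nu_v)(c)$. By the Cauchy-Schwarz inequality,

$$(\psi*\varphi*\nu_V)(\mathbf x)^2=\Big\{\int\psi(\mathbf x-c)G_c(V)\,dc\Big\}^2\le J\int\varphi(\mathbf x-c)G_c(V)^2\,dc .$$

Take expectations and apply (S.1) for each $c$. ∎

### S2. Proof of Theorem 1

*Continuous marginals.* By the probability integral transform, we may assume that $(X,Y)=(U,V)$ has uniform marginals. Define $\nu_v$ with $\mathbf x=U$. Then $\Delta(u,v)=\nu_v\{(-\infty,u]\}$ is $1$-Lipschitz in each variable and vanishes for $u\notin[0,1]$. If $R=0$, then $\Delta\equiv0$ and $D=0$. Assume $R>0$. Since $|\Delta|\le1/4$, we have $R\le1/16$.

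Let $\varphi_\tau$ be the normal density with mean zero and variance $\tau$. Put

$$\Delta_\tau(\cdot,v)=\varphi_\tau*\Delta(\cdot,v),\qquad \mathcal E(\tau)=\int_0^1\|\varphi_\tau*\nu_v\|_2^2\,dv .$$

We have $\partial_\tau\Delta_\tau=\partial_u^2\Delta_\tau/2$ and $\partial_u\Delta_\tau=\varphi_\tau*\nu_v$. Integration by parts shows that $\int_0^1\|\Delta_\tau(\cdot,v)\|_2^2\,dv$ has derivative $-\mathcal E(\tau)$. This integral tends to $R$ as $\tau\to0$, so

$$\int_0^\infty\mathcal E(\tau)\,d\tau\le R.\tag{S.2}$$

Write $\|g\|_\mu=[E\{g(U,V)^2\}]^{1/2}$. Because

$$\frac{d}{d\tau}\Delta_{2\tau}(\cdot,v)=\varphi_\tau'*\varphi_\tau*\nu_v\qquad\text{and}\qquad\int(\varphi_\tau')^2/\varphi_\tau=1/\tau,$$

Proposition 2 with $M=1$ gives $\|d\Delta_{2\tau}/d\tau\|_\mu^2\le\mathcal E(\tau)/\tau$. By Minkowski's inequality, the Cauchy-Schwarz inequality and (S.2),

$$\|\Delta_{2R}-\Delta_2\|_\mu\le\int_R^1\{\mathcal E(\tau)/\tau\}^{1/2}d\tau\le\{R\log(1/R)\}^{1/2}.$$

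The Lipschitz property gives $|\Delta-\Delta_{2R}|\le\int|u|\varphi_{2R}(u)\,du=2(R/\pi)^{1/2}$. Finally,

$$\Delta_2(u,v)^2\le\|\varphi_2\|_2^2\,\|\Delta(\cdot,v)\|_2^2=(8\pi)^{-1/2}\|\Delta(\cdot,v)\|_2^2 .$$

Since $V$ is uniform, this yields $\|\Delta_2\|_\mu\le(8\pi)^{-1/4}R^{1/2}$. Now $D^{1/2}=\|\Delta\|_\mu$ and $2\pi^{-1/2}+(8\pi)^{-1/4}<1.6$, so the triangle inequality proves (3.1). Because $1.6^2<\log16$, we also obtain

$$D\le4\ell(R),\qquad\text{where }\ell(r)=r\log(1/r).\tag{S.3}$$

*Arbitrary marginals.* Let $\zeta_1,\zeta_2$ be independent uniform variables, independent of $(X,Y)$. The distributional transforms

$$U=(1-\zeta_1)F_X(X-)+\zeta_1F_X(X),\qquad V=(1-\zeta_2)F_Y(Y-)+\zeta_2F_Y(Y)$$

are uniform (Rüschendorf, 2009). If $u=(1-a)F_X(s-)+aF_X(s)$ with $0\le a\le1$, then almost surely

$$\mathrm{pr}(U\le u\mid X,Y)=(1-a)I(X<s)+aI(X\le s).$$

The same holds for $V$ at $v=(1-b)F_Y(t-)+bF_Y(t)$. Hence $\mathrm{cov}\{I(U\le u),I(V\le v)\}$ is the bilinear interpolation at $(a,b)$ of the four entries of

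$$\mathbf d(s,t)=\big(\Delta(s-,t-),\ \Delta(s-,t),\ \Delta(s,t-),\ \Delta(s,t)\big)^{\rm T}.$$

Its square, integrated over $(a,b)\in[0,1]^2$, equals $\mathbf d^{\rm T}(\mathbf B\otimes\mathbf B)\mathbf d$, where the $2\times2$ matrix $\mathbf B$ has diagonal entries $1/3$ and off-diagonal entries $1/6$. The eigenvalues of $\mathbf B$ are $1/2$ and $1/6$, so this integral lies between $\|\mathbf d\|^2/36$ and $\|\mathbf d\|^2/4$.

Let $\bar D$ and $\bar R$ be the averages of $D(\pm X,\pm Y)$ and $R(\pm X,\pm Y)$ over the four choices of signs. These four boundary versions also appear in Bergsma and Dassios (2026). With $Y'$ a copy of $Y$ independent of $X$,

$$\bar D=E\|\mathbf d(X,Y)\|^2/4,\qquad \bar R=E\|\mathbf d(X,Y')\|^2/4 .$$

Therefore $\bar D\le9D(U,V)$ and $R(U,V)\le\bar R\le1/16$. Since $\ell$ increases on $[0,1/16]$, (S.3) gives $\bar D\le36\,\ell(\bar R)$.

Apply this to $(\boldsymbol\alpha^{\rm T}\mathbf x,\boldsymbol\beta^{\rm T}\mathbf y)$ and average over the directions. Their distributions are symmetric and $\ell$ is concave, so $\mathrm{PC}/(4\pi^2)\le36\,\ell\{\mathrm{mBKR}/(4\pi^2)\}$. This is (3.2). ∎

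### S3. Proof of Theorem 2

*The Fourier expansion.* Write $\theta=\theta_m$. For $\omega\in\{-1,0,1\}^m$, let $|\omega|$ be the number of nonzero entries, and put $A_\omega=\sum_k\omega_k8^{k-1}$ and $B_\omega=\sum_k\omega_k8^{m-k}$. The integers $A_\omega$ are distinct, and

$$f_m(u,v)=1+\sum_{\omega\ne0}2^{-|\omega|}\exp\{2\pi i(A_\omega u+B_\omega v)\}.$$

If the first and last nonzero entries of $\omega$ are in positions $k\le l$, then

$$|A_\omega|\ge\tfrac67\,8^{l-1},\qquad|B_\omega|\ge\tfrac67\,8^{m-k}.$$

In particular, both are nonzero. Thus every shift of $f_m$ is a density with uniform marginals.

Let $\lambda_\omega=(4\pi^2A_\omega B_\omega)^{-1}$. The $2m$ vectors with $|\omega|=1$ have $\lambda_\omega=\theta$. For the others, $|\lambda_\omega|\le(49/36)8^{-(l-k)}\theta\le\theta$. For given $k<l$, the weights $4^{-|\omega|}$ sum to $(1/4)(3/2)^{l-k-1}$. Hence

$$\sum_{|\omega|\ge2}4^{-|\omega|}|\lambda_\omega|\le\frac{49}{144}\,m\theta\sum_{j\ge1}(3/2)^{j-1}8^{-j}<\frac{m\theta}{10}.$$

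Define the real periodic function

$$P(u,v)=-\sum_{\omega\ne0}2^{-|\omega|}\lambda_\omega\exp\{2\pi i(A_\omega u+B_\omega v)\}.$$

It satisfies $\partial_u\partial_vP=f_m-1$ and has mean zero in each variable separately. By Parseval's identity on the unit square,

$$\|P\|_2^2=\sum_{\omega\neq0}4^{-|\omega|}\lambda_\omega^2\in[0.5\,m\theta^2,\ 0.6\,m\theta^2],\qquad-\iint Pf_m=\sum_{\omega\neq0}4^{-|\omega|}\lambda_\omega\ge0.4\,m\theta .$$

*The choice of shift.* For the shift $(a,b)$,

$$\Delta(u,v)=P(u+a,v+b)-P(u+a,b)-P(a,v+b)+P(a,b).$$

The four terms are orthogonal on the unit square, so

$$R=\|P\|_2^2+\int_0^1P(u,b)^2du+\int_0^1P(a,v)^2dv+P(a,b)^2 .$$

The average of this expression over $(a,b)$ is $4\|P\|_2^2$. Choose a shift with $R\le4\|P\|_2^2$. This gives the bounds on $R$ in (3.3), and also $P(a,b)^2\le1.8\,m\theta^2$. Since the marginals are uniform, $E\Delta(U,V)=\iint Pf_m+P(a,b)$. Thus, for $m\ge45$,

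$$D^{1/2}\ge|E\Delta(U,V)|\ge0.4\,m\theta-(1.8\,m)^{1/2}\theta\ge0.2\,m\theta .$$

This proves (3.3). It follows that $D\ge mR/60$ and

$$\log(1/R)\le\log(32\pi^4/m)+2(m-1)\log8<5m .$$

Hence $D>R\log(1/R)/300$.

*Arbitrary dimensions.* Put $\mathbf x=(U,0,\dots,0)^{\rm T}$ and $\mathbf y=(V,0,\dots,0)^{\rm T}$. Almost every pair of projections consists of nonzero multiples of $U$ and $V$. In the absence of ties, $D$, $R$ and their estimates are unchanged by such multiplications. Hence

$$\mathrm{PC}=4\pi^2D,\qquad\mathrm{mBKR}=4\pi^2R,\qquad\widehat{\mathrm{mBKR}}=4\pi^2\widehat R\quad\text{almost surely}.\tag{S.4}$$

Now add to $(\mathbf x,\mathbf y)$ an independent standard normal vector multiplied by $\sigma>0$. The sum has a smooth positive density. For almost all directions, the unperturbed projected sample has no ties. By bounded convergence, $\widehat{\mathrm{PC}}$ and $\widehat{\mathrm{mBKR}}$ therefore converge almost surely to their unperturbed values as $\sigma\to0$, for every permutation of the sample. Their expectations PC and mBKR converge as well. The strict inequality above thus persists for small $\sigma$. Let $m\to\infty$, with $\sigma$ sufficiently small for each $m$. ∎

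### S4. Proof of Theorem 3

The main step is planar. Its proof combines Proposition 2 with a dyadic decomposition into thin sectors, a standard device in harmonic analysis (Stein, 1993, Chapter IX). Below, $C$ denotes absolute constants.

**Lemma 1.** *Let $\mathbf x\in\mathbb R^2$ have a density bounded by $M$ and support of diameter at most one. Let $V$ be uniform on $[0,1]$. Then*

$$E_{\boldsymbol\alpha}D(\boldsymbol\alpha^{\rm T}\mathbf x,V)\le CM\,E_{\boldsymbol\alpha}\Lambda(\boldsymbol\alpha^{\rm T}\mathbf x,V).$$

*Proof.* Write $\boldsymbol\alpha=(\cos a,\sin a)^{\rm T}$, let $E_a$ denote the average over $a\in[0,2\pi]$, and put $\Delta_a(s,v)=\nu_v\{z:\boldsymbol\alpha^{\rm T}z\le s\}$. Let $\mathbb D=\{1,1/2,1/4,\dots\}$. We use the Fourier transform $\widehat\nu_v(\xi)=\int e^{-i\xi^{\rm T}z}\,d\nu_v(z)$.

*Step 1: the Lebesgue weight.* Since $\nu_v$ has total mass zero, $\Delta_a(\cdot,v)$ has compact support. Its Fourier transform at $\rho\neq0$ has modulus $|\widehat\nu_v(\rho\boldsymbol\alpha)|/|\rho|$. Plancherel's identity and polar coordinates give

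$$E_{\boldsymbol\alpha}\Lambda(\boldsymbol\alpha^{\rm T}\mathbf x,V)=\frac{\mathcal I}{2\pi^2},\qquad\text{where }\ \mathcal I=\int_0^1\!\!\int_{\mathbb R^2}\frac{|\widehat\nu_v(\xi)|^2}{\|\xi\|^3}\,d\xi\,dv .\tag{S.5}$$

*Step 2: from half-planes to sectors.* Fix $v$ and a point $x_0$ in the support of $\mathbf x$. Put $\vartheta(z)=\arg(x_0-z)$ and $s_j=\int e^{ij\vartheta}d\nu_v$, so that $s_0=0$. For a bounded real $2\pi$-periodic function $g$ with Fourier coefficients $g_j$, Parseval's identity gives

$$E_a\Big\{\int g(\vartheta-a)\,d\nu_v\Big\}^2=\sum_{j\ne0}|g_j|^2|s_j|^2 .$$

For $g(t)=I(\cos t\ge0)$, the inner integral is $\Delta_a(\boldsymbol\alpha^{\rm T}x_0,v)$, and $|g_j|\le1/(\pi|j|)$.

Fix a smooth even probability density $\eta$ supported in $[-1,1]$. For $\varepsilon\in\mathbb D$, let $\eta_\varepsilon$ be the periodic function equal to $\eta(t/\varepsilon)$ on $(-\pi,\pi]$. Given $j\ne0$, choose $\varepsilon\in\mathbb D$ with $1/2<\varepsilon|j|\le1$. The $j$th Fourier coefficient of $\eta_\varepsilon$ is then at least $\varepsilon\cos(1)/(2\pi)>1/(8\pi|j|)$. Consequently,

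$$E_a\Delta_a(\boldsymbol\alpha^{\rm T}x_0,v)^2\le64\sum_{\varepsilon\in\mathbb D}E_a\Big\{\int\eta_\varepsilon(\vartheta-a)\,d\nu_v\Big\}^2.\tag{S.6}$$

Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ such that $\sum_{r\in\mathbb D}\chi(\rho/r)=1$ for $0<\rho\le1$. Define

$$W_{r,\varepsilon,a}(z)=\chi(\|z\|/r)\,\eta_\varepsilon(\arg z-a).$$

The measure $\nu_v$ is carried by $\{z:0<\|x_0-z\|\le1\}$, so the integral in (S.6) equals $\sum_{r\in\mathbb D}(W_{r,\varepsilon,a}*\nu_v)(x_0)$. Substitute $(x_0,v)=(\mathbf x,V)$, take expectations, and apply Minkowski's inequality:

$$\{E_{\boldsymbol\alpha}D(\boldsymbol\alpha^{\rm T}\mathbf x,V)\}^{1/2}\le8\sum_{r\in\mathbb D}N_r^{1/2},\qquad N_r=\sum_{\varepsilon\in\mathbb D}E_aE\{(W_{r,\varepsilon,a}*\nu_V)(\mathbf x)^2\}.\tag{S.7}$$

*Step 3: exchanging the weight on a sector.* Let $\mathbf A=\mathbf O_a\,\mathrm{diag}(r,\varepsilon r)$, where $\mathbf O_a$ is the rotation by $a$. The function $W_\varepsilon(z)=W_{r,\varepsilon,a}(\mathbf Az)$ is supported in $[1/4,2]\times[-2,2]$. For $z_1>0$ it equals

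$$\chi\{(z_1^2+\varepsilon^2z_2^2)^{1/2}\}\ \eta\Big(\int_0^{z_2/z_1}\frac{dt}{1+\varepsilon^2t^2}\Big).$$

Hence its derivatives of order at most four are bounded uniformly in $\varepsilon\in(0,1]$.

Put $\varphi_0(z)=\exp(-|z_1|-|z_2|)/4$ and $\psi_\varepsilon=(1-\partial_1^2)(1-\partial_2^2)W_\varepsilon$. Since $\widehat\varphi_0(\xi)=\{(1+\xi_1^2)(1+\xi_2^2)\}^{-1}$, we have $W_\varepsilon=\psi_\varepsilon*\varphi_0$. The bounds on the support and the derivatives give $\int\psi_\varepsilon^2/\varphi_0\le C$.

Now set $\varphi(z)=\varphi_0(\mathbf A^{-1}z)/\det\mathbf A$ and $\psi(z)=\psi_\varepsilon(\mathbf A^{-1}z)$. Then

$$W_{r,\varepsilon,a}=\psi*\varphi,\qquad\int\psi^2/\varphi\le C(\det\mathbf A)^2=Cr^4\varepsilon^2 .$$

Proposition 2 and Plancherel's identity yield

$$N_r\le CMr^4\int_0^1\!\!\int|\widehat\nu_v(\xi)|^2\sum_{\varepsilon\in\mathbb D}\varepsilon^2E_a\{\widehat\varphi(\xi)^2\}\,d\xi\,dv .$$

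*Step 4: summation.* With $\lambda=r\|\xi\|$ and $b=\arg\xi-a$,

$$\widehat\varphi(\xi)=\{(1+\lambda^2\cos^2b)(1+\varepsilon^2\lambda^2\sin^2b)\}^{-1}.$$

This is at most $(1+\lambda^2\cos^2b)^{-1}$ and also at most $(1+\varepsilon^2\lambda^2)^{-1}$. Therefore

$$\widehat\varphi(\xi)^2\le(1+\lambda^2\cos^2b)^{-3/4}(1+\varepsilon^2\lambda^2)^{-5/4}.$$

The first factor has average at most $C/\lambda$ over $a$, because $(1+t^2)^{-3/4}$ is integrable on $\mathbb R$. For the second factor,

$$\sum_{\varepsilon\in\mathbb D}\varepsilon^2(1+\varepsilon^2\lambda^2)^{-5/4}\le\lambda^{-2}\sum_{\varepsilon\in\mathbb D}\min\{(\varepsilon\lambda)^2,(\varepsilon\lambda)^{-1/2}\}\le C\lambda^{-2}.$$

Since $r^4\lambda^{-3}=r\|\xi\|^{-3}$, we conclude that $N_r\le CMr\,\mathcal I$. The series $\sum_{r\in\mathbb D}r^{1/2}$ converges, so (S.5) and (S.7) prove the lemma. ∎

We turn to the theorem, and let $K$ denote constants depending only on $(p,q,M,L)$. On $\mathcal P$, all orthogonal projections of $\mathbf x$ and $\mathbf y$ onto lines or planes have densities bounded by $K$. Hence $R\le K\Lambda$ for each pair of directions, and $\mathrm{mBKR}\le K\,\mathrm{DC}$.

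For the first assertion, assume by symmetry that $p\ge2$. Write $\boldsymbol\alpha=\mathbf O\boldsymbol\gamma$, where $\mathbf O$ is a uniformly distributed $p\times2$ matrix with orthonormal columns, and $\boldsymbol\gamma$ is independent of $\mathbf O$ and uniform on the circle. Fix $\mathbf O$ and $\boldsymbol\beta$, and put

$$\widetilde{\mathbf x}=\mathbf O^{\rm T}\mathbf x/(2L),\qquad V=F_{\boldsymbol\beta^{\rm T}\mathbf y}(\boldsymbol\beta^{\rm T}\mathbf y).$$

These satisfy the conditions of Lemma 1 with density bound $K$. Moreover, a change of variables gives

$$D(\boldsymbol\gamma^{\rm T}\widetilde{\mathbf x},V)=D(\boldsymbol\alpha^{\rm T}\mathbf x,\boldsymbol\beta^{\rm T}\mathbf y),\qquad\Lambda(\boldsymbol\gamma^{\rm T}\widetilde{\mathbf x},V)\le K\Lambda(\boldsymbol\alpha^{\rm T}\mathbf x,\boldsymbol\beta^{\rm T}\mathbf y).$$

Apply Lemma 1 and average over $\mathbf O$ and $\boldsymbol\beta$ to obtain $\mathrm{PC}\le K\,\mathrm{DC}$.

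For the second assertion, combine (3.2) with $\mathrm{mBKR}\le K\,\mathrm{DC}$ and the monotonicity of $r\log(e+1/r)$. The distributions in Example 1 belong to $\mathcal P$ and have $\mathrm{DC}=4\Lambda=4R$. By Theorem 2, they attain the order. ∎

### S5. Proofs of Theorems 4 and 5

A small value of an index does not by itself imply that its test has low power. The next lemma supplies this implication without assuming contiguity.

**Lemma 2.** *For each $n$, let $Z_i=(U_i,V_i)$, $i=1,\dots,n$, be a random sample from a distribution with uniform marginals and BKR coefficient $R_n$. If $nR_n\to0$, the rejection probabilities of the level-$\alpha$ permutation tests based on $\widehat R$ and on $\widehat\Lambda$ both tend to $\alpha$.*

*Proof.* We first show that $n\widehat R$ and $n\widehat\Lambda$ converge in distribution to the classical null limit

$$Q=\sum_{j,k\ge1}\frac{N_{jk}^2-1}{\pi^4j^2k^2},$$

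where the $N_{jk}$ are independent standard normal variables. Each statistic has mean $R_n$ and a bounded kernel, of order $d=6$ or $d=4$. In its Hoeffding decomposition, the terms of order at least three are $O_p(n^{-3/2})$.

Consider the linear term. Given one of $Z_1,\dots,Z_4$, the other pair of arguments of $h$ contributes the factor $2\Delta(s,t)$. The conditional mean of the kernel is therefore at most $\iint|\Delta|/2\le R_n^{1/2}/2$ in absolute value. For $\widehat R$, the conditional mean given $Z_5$ is $\int\Delta(U_5,t)^2dt$, whose second moment is at most $R_n$. The same holds for $Z_6$. Thus $n$ times the linear term has variance $O(nR_n)=o(1)$.

For the quadratic term, let $H_n(z,z')$ be $\binom d2$ times the conditional mean of the symmetrized kernel given two arguments. Under independence, only pairs with one argument from $\{z_1,z_2\}$ and one from $\{z_3,z_4\}$ contribute, and this function equals

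$$H(z,z')=g(u,u')g(v,v'),$$

where

$$g(u,u')=\int_0^1\{I(u\le s)-s\}\{I(u'\le s)-s\}\,ds=\sum_{j\ge1}\frac{2\cos(\pi ju)\cos(\pi ju')}{\pi^2j^2}.$$

Since $\Delta$ is $1$-Lipschitz in each variable and $R_n\to0$, we have $\sup|\Delta|\to0$. As a function of any one argument, the kernel is a bounded step function on a bounded number of rectangles, or an average of such functions. Replacing the distribution of that argument by the uniform distribution thus changes the expectation by $O(\sup|\Delta|)$, uniformly in the other arguments. Hence $H_n\to H$ uniformly.

For a bounded symmetric kernel $f$, let $S_n(f)$ be $n$ times the second-order $U$-statistic whose kernel is $f$ doubly centered under the sampling distribution. Then $E\{S_n(f)^2\}\le4\sup f^2$, and $n$ times the quadratic term is $S_n(H_n)$. The cosine series of $H$ converges uniformly. Up to an arbitrarily small $L^2$ error for large $n$, we may therefore replace $H_n$ by a finite partial sum $H^{(J)}$ of that series.

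Let $e_{jk}(z)=2\cos(\pi ju)\cos(\pi kv)$ and $\bar e_{jk}=e_{jk}-Ee_{jk}(Z_1)$. Then

$$S_n(H^{(J)})=\frac n{n-1}\sum_{j,k\le J}\frac1{\pi^4j^2k^2}\Big[\Big\{n^{-1/2}\sum_i\bar e_{jk}(Z_i)\Big\}^2-n^{-1}\sum_i\bar e_{jk}(Z_i)^2\Big].$$

The sampling distributions converge weakly to the uniform distribution, so the covariance matrix of these finitely many bounded functions tends to the identity. By the Lindeberg central limit theorem and Chebyshev's inequality, $S_n(H^{(J)})$ converges in distribution to the corresponding partial sum of $Q$. Letting $J\to\infty$ proves the claimed convergence. It holds in particular under independence.

Next we treat the critical values. The statistic $\widehat R$ depends only on ranks. Its permutation distribution is therefore its null distribution, and that of $n\widehat R$ converges to the distribution of $Q$.

For $\widehat\Lambda$, let $\widehat\Lambda^\circ$ be the same statistic computed from the ranks divided by $n$. Let $\delta_n$ be the largest distance between an observed coordinate and its normalized rank. The marginals are uniform, so $\delta_n\to0$ in probability. The kernel of $\widehat\Lambda$ is Lipschitz on $[0,1]^8$, so each summand of $\widehat\Lambda-\widehat\Lambda^\circ$ is $O(\delta_n)$ under any permutation.

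We bound the permutation second moment of this difference, in the manner of Kim et al. (2022). Suppose two index quadruples share at most one index. Then the first or the last two indices of the first quadruple are absent from the second. Exchanging their $V$-values preserves the distribution of the permutation, reverses the sign of the first summand, and leaves the second unchanged. Such products have mean zero. The remaining pairs of quadruples form a fraction $O(n^{-2})$ of all pairs. Hence the conditional second moment of $n(\widehat\Lambda-\widehat\Lambda^\circ)$ is $O(\delta_n^2)$.

The permutation distribution of $n\widehat\Lambda^\circ$ is nonrandom and does not depend on the sampling distribution. Under independence, the permuted sample has the same distribution as the original one, so the preceding bound identifies the limit as $Q$. Applying the bound again under the given alternatives shows that the permutation distribution of $n\widehat\Lambda$ converges weakly to that of $Q$, in probability.

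The distribution function $F_Q$ is continuous. For either test, $F_Q$ evaluated at the critical value therefore tends to $1-\alpha$ in probability, while $F_Q$ evaluated at the test statistic is asymptotically uniform. The lemma follows. ∎

*Proof of Theorem 4.* For $n\ge40$, (3.2) and the monotonicity of $r\log(4\pi^2/r)$ on $(0,1]$ give

$$\mathrm{PC}\le72\max(n\,\mathrm{mBKR},1)\,(\log n)/n .$$

Hence, once $c_n>72$,

$$\mathcal U^{\rm PC}(c_n\log n)\subseteq\mathcal U^{\rm mBKR}(c_n/72).\tag{S.8}$$

Proposition 1 now gives (4.1).

Let $c_n\to0$. Increasing $c_n$ shrinks the class, so we may assume $c_n\ge1/\log n$. Let $m=m_n$ be the largest integer with

$$4\pi^2m^2\theta_m^2/25>c_n(\log n)/n .$$

For large $n$, the right side lies between $1/n$ and $(\log n)/n$, so $m_n$ has exact order $\log n$. By maximality and $\theta_{m+1}=\theta_m/8$, we have $m^2\theta_m^2=O\{c_n(\log n)/n\}$. For the distribution in (S.4), the bounds (3.3) then give

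$$\mathrm{PC}>c_n(\log n)/n,\qquad nR\le2.4\,nm\theta_m^2=O(c_n)\to0 .$$

By (S.4) and Lemma 2, the power of the multivariate BKR test tends to $\alpha$. This proves (4.2).

Finally, fix $n$ and add normal noise as in Section S3. As $\sigma\to0$, the statistic and its finitely many permuted values converge almost surely, and hence so does the critical value. Rejection is defined by a non-strict inequality. By Fatou's lemma, the upper limit of the rejection probability is thus at most its value at $\sigma=0$. Choose $\sigma_n>0$ so that the power exceeds that value by at most $1/n$ and $\mathrm{PC}>c_n(\log n)/n$ still holds. This gives (4.2) with smooth positive densities. ∎

*Proof of Theorem 5.* Let $p=q=1$. The upper bound on the rate follows from (S.8), the inequality $\mathrm{mBKR}\le K\,\mathrm{DC}$ and Proposition 1. For the lower bound, use the unperturbed distributions from the proof of (4.2). They belong to $\mathcal P$, and $\widehat{\mathrm{DC}}=4\widehat\Lambda$, so Lemma 2 applies.

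Let $\max(p,q)\ge2$. Theorem 3 gives $\mathcal P\cap\mathcal U^{\rm PC}(c_n)\subseteq\mathcal U^{\rm DC}(c_n/K)$, and Proposition 1 gives uniform consistency when $c_n\to\infty$.

For $c_n\to0$, we use the standard two-point argument. Fix marginals allowed by $\mathcal P$. Let $g_1(\mathbf x)$ and $g_2(\mathbf y)$ be the signs of the first coordinates centered at their medians. Consider the distribution with density $1+\epsilon g_1g_2$ relative to the product of the marginals, where $0<\epsilon\le1/2$. It belongs to $\mathcal P$. Each $\Delta$ is proportional to $\epsilon$, and mBKR is positive under dependence, so $\mathrm{mBKR}=\gamma\epsilon^2$ for a constant $\gamma>0$. The density is at least $1/2$, so $\mathrm{PC}\ge\gamma\epsilon^2/2$.

Take $\epsilon^2=2c_n/(\gamma n)$. The chi-squared divergence of the sample from the independent sample is $(1+\epsilon^2)^n-1\to0$. The power therefore differs by $o(1)$ from the rejection probability under this fixed null distribution. Under that null, $n\widehat{\mathrm{DC}}$ has a continuous limit distribution, a nondegenerate weighted sum of centered chi-squared variables (Székely et al., 2007). Because second moments are finite, its permutation distribution function approximates its null distribution function uniformly, in probability (Xu and Zhu, 2022, Theorem 1). The rejection probability thus tends to $\alpha$. ∎
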